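\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{FPR Estimation for Unseen Models: Minimax Rates for\\
Label Cleaning under One-Sided Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a validation set containing undetected fraud can be cleaned by a method that never sees the model to be validated. The cleaned labels should give the right false positive rate (FPR) for any fixed model, however irregular, at all thresholds. Suppose that the noise rate is known, that the fraud probability is $\beta$-H\"older in $d$ features, and that it is within $s$ of one on a set of mass $O(s^\alpha)$. We show that the best error achievable from $n$ noisy training examples has order $n^{-\gamma}$, where
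$\gamma=\min\{(1+\alpha)\beta/(2\beta+d),\,\beta/d,\,1/2\}$,
up to a logarithmic factor in one boundary case. For every $\alpha>0$ this is faster than the fraud probability itself can be learned. The rate is attained by micro-models with a randomized voting rule. We also prove a sharp trade-off: past a certain accuracy, the better a cleaning method validates independent models, the more it must underestimate the FPR of its own score.
\end{abstract}

\noindent\textbf{Keywords:} Label noise, model validation, false positive rate, ensemble methods, minimax rates, Bernoulli factory

\section{Introduction}

We study FPR estimates that are computed from a cleaned validation set. The data have the form $(x,y,y^*)$, with features $x$, a true label $y$ (where $1$ means fraud) and an observed label $y^*\le y$. A cleaning method replaces $y^*$ by a label $c\geq y^*$, and the FPR of a model $f$ at threshold $t$ is then reported with error
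\[
  \Delta FPR(f;t)=p(f>t\mid y=0)-p(f>t\mid c=0).
\]
\citet{tittelfitz} proved that a model which cleans its own validation set, by flipping its highest-scoring examples until the fraud rate is right, underestimates its FPR as badly as any comparable method can. He called for methods whose cleaning errors are de-correlated from the model score. As a candidate he tested micro-models, which are weak models that are trained on disjoint slices of the data and vote on each label.

We ask how much de-correlation can achieve when it is complete. Call a model \textbf{unseen} if it is independent of the training data and the random choices of the cleaning method, and the method is told nothing about it. We place no other restriction on the model. It may be any measurable function, and it may depend on the true distribution. \emph{How accurate can one cleaning be for the worst unseen model?}

The obvious approach is to learn $\eta(x)=p(y=1\mid x)$ and flip labels at random according to the estimate. For $\beta$-smooth $\eta$ in dimension $d$, this gives the usual learning rate $n^{-\beta/(2\beta+d)}$. We will see that nothing better is possible if the model may share its training data with the cleaning method.

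Our main result (Theorem~\ref{thm:main}) is that for unseen models the optimal rate is instead $n^{-\gamma}$, with
\begin{equation}\label{eq:gamma}
  \gamma=\min\Big\{\frac{(1+\alpha)\beta}{2\beta+d},\ \frac{\beta}{d},\ \frac12\Big\}.
\end{equation}
Here $\alpha\geq0$ measures the rarity of \textbf{obvious fraud}, meaning examples with $\eta(x)$ close to $1$. When $\alpha=0$, de-correlation does not improve the rate. When $\alpha>0$ it gains a power of $n$, and for large $\alpha$ the rate is that of interpolating noiseless values of $\eta$, up to the limit $n^{-1/2}$.

Our second result (Theorem~\ref{thm:self}) shows that the underestimation found by \citet{tittelfitz} is the price of this gain. A method with sufficiently small error $r$ on unseen models must, for some distribution, underestimate the FPR of its own score by order $1/(nr^{d/\beta})$. When $\gamma=\beta/d$ and $r$ has order $n^{-\gamma}$, this bias does not tend to zero.

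\section{Background}

\subsection{Cleaning Once for Many Models}

A cleaned validation set is an ordinary labelled dataset, so it can be stored and used later for models that did not exist when it was made. Low cleaning error does not make it suitable for this purpose. If a rule flips exactly the examples in a fixed set $A$, then the model $f=\mathbf 1_A$ has estimated FPR zero, whatever its actual FPR may be. A method that is accurate for all unseen models therefore cannot settle on a fixed hard rule that flips some legitimate examples. It has to flip each example with the right probability.

When the noise rate is known, one can also leave the labels alone and correct the FPR formula \citep{blanchard,jain}. This has error $O(n^{-1/2})$ for any fixed model, but it gives negative weights to the observed frauds and so does not produce a dataset. Our results determine what is lost by insisting on labels. They show that nothing is lost in the rate if $\beta>d/2$ and $\alpha\geq d/(2\beta)$, and that a power of $n$ is lost if $\beta<d/2$ or $\alpha<d/(2\beta)$.

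\subsection{Existing work}

Micro-models are due to \citet{cretu}. The ideal flipping probability is the weight of \citet{elkan}, and \citet{dong} study how thresholding such probabilities, instead of sampling from them, biases later analyses. Our concern is how accurately this sampling can be done from finite data. The rate for learning $\eta$ is due to \citet{stone}.

It is well known that undersmoothing helps in estimating integrals of a regression function \citep{goldstein}. \citet{bickel} showed that a nonparametric estimator cannot both attain the minimax rate and be efficient for the expectations of all bounded functions. The closest upper bound to ours is that of \citet{holzmann}, who obtain $n^{-1/2}+n^{-\beta/d}$ for weighted integrals by fitting polynomials to a bounded number of neighbors. Our micro-models use the same idea. Such fits need not lie in $[0,1]$, however, and after the correction for label noise this is so even in degree zero. They cannot be used as probabilities, and clipping them leaves a bias of constant order. To our knowledge the optimal rate under this range constraint has not been determined before. We find that $n^{-\beta/d}$ is a barrier even when the feature distribution is known, and that obvious fraud creates a further one.

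The conflict between unbiasedness and a prescribed range was studied by \citet{hoeffding}. It is also the subject of Bernoulli factories, which simulate one coin from tosses of another \citep{keane,nacu}. Lemma~\ref{lem:carry} is an approximate linear factory that tolerates tosses with slightly different means, as labels at different feature values must have. Our use of a geometric number of coins is a standard device from that literature. The $\chi^2$ argument behind Theorem~\ref{thm:self} follows the approach to bias--variance lower bounds of \citet{derumigny}.

Finally, the first exponent in \eqref{eq:gamma} has the form found by \citet{audibert} for classification under a margin condition at $\eta=1/2$. Here the condition is at $\eta=1$, and the lower bound comes from nonnegativity. In classification with unknown noise rates, examples with extreme $\eta$ make the problem easier \citep{reeve}. In our problem they make it harder.

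\section{Theoretical Results and Intuition}

We first fix the setting, and then state a lemma and a proposition that lead to the two theorems. The method is described in Section~\ref{sec:approach}, and all proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}

Let $x\in[0,1]^d$ have law $\mu$. The noise rate $\rho(x)=p(y^*=0\mid y=1,x)$ is a known measurable function with values in $[\rho_0,1-\rho_0]$, where $\rho_0>0$. If $\rho$ is constant, knowing it amounts to knowing $p(y=1)$ and $p(y^*=1)$, as in \citet{tittelfitz}. Fix $\beta>0$ and $\alpha\geq0$, and let $\cP$ be the class of distributions such that
\begin{itemize}
\item[(A1)] $\mu$ has a density with values in $[1/C_0,C_0]$, and $\pi:=p(y=0)\geq1/2$;
\item[(A2)] $\eta$ is $\beta$-H\"older: its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $C_0$, and those of top order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$;
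\item[(A3)] $\mu(1-\eta\le s)\le C_0s^\alpha$ for all $s>0$.
\end{itemize}
Condition (A3) is empty when $\alpha=0$, and it never restricts how often $\eta$ is near $0$. The constant $C_0$ is fixed and sufficiently large in terms of $\beta,d,\alpha$. We write $C$ for positive constants that depend only on the fixed parameters and may change from line to line.

A \textbf{cleaning method} takes $n$ independent copies of $(x,y^*)$, and possibly some random bits, and returns a measurable function $\hw:[0,1]^d\to[0,1]$. A fresh example with $y^*=1$ gets $c=1$. One with $y^*=0$ keeps its label with probability $\hw(x)$ and is flipped otherwise. We use $p$ for probability over a fresh example\footnote{A finite validation set adds the usual sampling error, which we leave aside.} and $\E$ for expectation over $\hw$. Put
\[
  m=p(y^*=0\mid x)=1-(1-\rho)\eta,\qquad g=\frac{1-\eta}{\pi m},\qquad Z=p(c=0)=\int m\hw\,d\mu .
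\]
Then $m\in[\rho_0,1]$ and $g\in[0,2]$. A model is any measurable $f:[0,1]^d\to[0,1]$. When $Z>0$,
\begin{equation}\label{eq:layer}
  \int_0^1\Delta FPR(f;t)\,dt=\int fm\,\Big(g-\frac{\hw}{Z}\Big)\,d\mu .
\end{equation}
When $Z=0$ we read $p(f>t\mid c=0)$ as $0$.

A method that relabels nearly everything as fraud leaves no usable validation set, so we charge it the maximal error:
\[
  \Err(f)=\begin{cases}\sup_{t\in\mathbb R}|\Delta FPR(f;t)|,&\text{if } Z\geq1/8,\\ 1,&\text{otherwise.}\end{cases}
\]
The second case never occurs for a \textbf{calibrated} method, that is, one with $p(c=1)=p(y=1)$. The \textbf{risk on unseen models} is
\[
  R(\hw)=\sup_{\cP}\ \sup_f\ \E\,\Err(f).
\]
Finally, let $r_n=n^{-\gamma}$, except in the boundary case $\alpha=2\beta/d\le1$, where we let $r_n=n^{-\gamma}\log^2(en)$.

\subsection{Main Results}

By \eqref{eq:layer}, we want $\hw$ to be proportional to $g$. An unseen model cannot line itself up with the random fluctuations of $\hw$, so these average out across feature space and mainly the bias matters. This suggests using only a few very close training examples at each point. The difficulty is that so noisy an estimate must still be a probability. Our first result lets more distant votes repay what is lost by clipping the closest ones, while the bias remains that of the closest ones.

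\begin{lemma}\label{lem:carry}
Fix $B\geq2$, $K\geq576B^2$ and $\Gamma\geq1$. Let $0<a\le1/8$ be such that $k=K/a^2$ is an integer. There are functions $T_j:\{-B,B\}^{4^jk}\to\mathbb R$, $j\geq0$, such that $T_0+\dots+T_J\in[0,1]$ for all $J$ and all inputs, and such that the following holds. Let $\theta\in[0,1]$ and $b>0$, and suppose that for each $j\le J$ the inputs of $T_j$ are independent, with means within $\min(a,\Gamma^jb)$ of $\theta$. Then for $j\le J$,
\begin{equation}\label{eq:crude}
  \Big|\E\sum_{i\le J}T_i-\theta\Big|\le4a,\qquad \Var T_j\le\frac{B^2}{4^jk}.
\end{equation}
If moreover $3a\le\theta\le1-3a$, then
\begin{equation}\label{eq:fine}
  \Big|\E\sum_{i\le J}T_i-\theta\Big|\le Cb+a\exp(-2^{J-1}),\qquad \Var T_j\le\frac{C\exp(-2^{j-1})}{4^jk},
\end{equation}
where $C$ depends only on $B$ and $\Gamma$.
\end{lemma}

Thus a probability at distance $u$ from $\{0,1\}$ needs about $u^{-2}$ close votes. These can be found within distance $(nu^2)^{-1/d}$, which costs a bias of $(nu^2)^{-\beta/d}$. Once $u$ falls below the learning rate, we settle for a bias equal to that rate. Integrating over $u$ gives the first two exponents in \eqref{eq:gamma}. The next result makes this precise.

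\begin{proposition}\label{prop:committee}
Let $(x_i,z_i)$, $i\le n$, be i.i.d., with $x_i\sim\mu$ having a density in $[1/C_0,C_0]$ and $|z_i|\le1/\rho_0$. Suppose that $\theta(x)=\E[z_i\mid x_i=x]$ lies in $[0,1]$ and is $\beta$-H\"older with constant $C_0$, and that $u=\min(\theta,1-\theta)$ satisfies $\mu(u\le s)\le C_1s^\alpha$ for all $s>0$. There is an estimator $\hth$ with values in $[0,1]$, which does not use $\alpha$, $C_1$ or $\mu$, such that
\[
  \E\sup_t\Big|\int_{f>t}\psi\,(\hth-\theta)\,d\mu\Big|\le Cr_n
\]
for every model $f$ and every measurable $\psi$ with $|\psi|\le1$.
\end{proposition}

We call this estimator a \textbf{committee}. A vote among independent committees gives an optimal cleaning method.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ the following hold.
\begin{itemize}
\item[(a)] For each fixed $\kappa\in[1/2,1)$ there is a cleaning method with $R(\hw)\le Cr_n$. It does not use $\alpha$ or $\mu$, it can be taken $\{0,1\}$-valued, and throughout $\cP$ it satisfies
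\begin{equation}\label{eq:joint}
  \sup_f\ \E\sup_t\big|p(f>t,\,c=0)-\kappa\,p(f>t,\,y=0)\big|\le Cr_n .
\end{equation}
On the subclass where also $\mu(\eta\le s)\le C_0s^\alpha$ for all $s>0$, one may take $\kappa=1$.
\item[(b)] Every cleaning method has $R(\hw)\geq n^{-\gamma}/C$.
\item[(c)] Every cleaning method has $\sup_{\cP}\E\sup_f\Err(f)\geq n^{-\beta/(2\beta+d)}/C$.
\end{itemize}
Parts (b) and (c) remain true on the subclass in (a), and for methods that are told $\mu$ and $p(y=1)$.
\end{theorem}

Part (c) describes models that may depend on the data and random choices of the cleaning method, so the gap between (a) and (c) is the value of de-correlation. With $\kappa<1$ the method gives up a random fraction $1-\kappa$ of the legitimate examples, which does not affect the FPR. With $\kappa=1$, \eqref{eq:joint} shows that the method is also calibrated up to $Cr_n$ in expectation, and that its expected error in the true positive rate is at most $Cr_n/p(y=1)$.

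The lower bound for obvious fraud has a simple explanation. Near $\eta=1$, the probability of keeping a label must decrease linearly to zero. But the mean of a nonnegative statistic is nearly log-convex over distributions that are hard to tell apart. If it is almost zero at one end of such a range, it is also too small in the middle.

We now return to self-validation. Every cleaning method has a fraud score of its own, namely its flipping probability $1-\hw$. Let
\[
  S(\hw)=\sup_{\cP}\ \E\int_0^1\Delta FPR(1-\hw;t)\,dt .
\]
There is no absolute value here, so a positive $S$ means that the FPR is underestimated.

\begin{theorem}\label{thm:self}
For all sufficiently large $n$ the following hold.
\begin{itemize}
\item[(a)] If $R(\hw)\le r\le n^{-\beta/(\beta+d)}/C$, then $S(\hw)\geq1/(Cnr^{d/\beta})$.
\item[(b)] Suppose $\beta\le d/2$ and $\alpha>2\beta/d$. For every $r\in[n^{-\beta/d},\,n^{-\beta/(\beta+d)}]$ there is a cleaning method with $R(\hw)\le Cr$ and $S(\hw)\le C/(nr^{d/\beta})$.
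\end{itemize}
\end{theorem}

In the setting of (b) we have $\gamma=\beta/d$. Hence every method with the optimal rate on unseen models has $S(\hw)$ bounded away from zero, however it is randomized and however large $n$ is.

\section{Our Approach}\label{sec:approach}

\subsection{Clipping and Carrying}

We define the functions in Lemma~\ref{lem:carry}. Put $\epsilon_j=2^{-j/2}a/3$ for $j\geq0$. Let $I_0=[a,1-a]$, and let $I_j=[-\epsilon_j,\epsilon_j]$ for $j\geq1$. Let $F_0$ be the average of $k$ votes. Given the function $F_j$, let $T_j$ be the point of $I_j$ nearest to $F_j$, and call $O_j=F_j-T_j$ the \textbf{overflow}. To compute $F_{j+1}$ from $4^{j+1}k$ votes, split them into four equal groups and average the four values of $O_j$. So each level estimates the mean overflow of the level before it. Since $\sum_{j\geq1}\epsilon_j<a$, every sum $T_0+\dots+T_J$ lies in $[0,1]$.

\subsection{Micro-Models and Committees}

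Let $N$ be the dimension of the space of polynomials of degree at most $\lceil\beta\rceil-1$. Choose $N$ points in the open unit cube at which interpolation by these polynomials is unique. By continuity there are small disjoint cubes around them, which we call \textbf{sites}, and a constant $\Lambda\geq1$ with the following property. For any choice of one point in each site, interpolation is unique, and data bounded by $1$ have an interpolant bounded by $\Lambda$ on the unit cube. Any other cube has sites by rescaling. Put $B=\Lambda/\rho_0$ and $K=\lceil576B^2\rceil$.

We use levels $\ell=0,\dots,L$, with $L$ chosen below, and set
\[
  a_\ell=2^{-\ell-3},\qquad k_\ell=K/a_\ell^2,\qquad \omega_\ell=(1+\min(\ell,L-\ell))^2,\qquad n_\ell=\lfloor n/(8\omega_\ell)\rfloor .
\]
Level $\ell$ receives its own block of $n_\ell$ examples. A further \textbf{pilot} block of size $n_L$ is treated like level $L$. These sizes sum to less than $n$.

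At level $\ell$, divide $[0,1]^d$ into cubic cells of side $h_\ell$, where $1/h_\ell=\lfloor(n_\ell/(Ak_\ell))^{1/d}\rfloor$. The constant $A$ is so large that each site expects at least $2k_\ell$ examples of the block. Call a cell \textbf{full} if each of its sites has at least $k_\ell$ examples. By Chernoff's bound, a given cell fails to be full with probability at most $Ne^{-k_\ell/4}$.

A full cell has $k_\ell$ \textbf{micro-models}. The $i$th one, $W_i$, is the polynomial that interpolates $z$ at the $i$th example in each site. Thus $|W_i|\le B$ on the cell, and given the features the $W_i$ are independent. Comparing $\theta$ with its Taylor polynomial shows that the conditional mean of $W_i(x)$ differs from $\theta(x)$ by at most
\[
  Ch_\ell^\beta\le b_\ell:=C_2\,(4^\ell\omega_\ell/n)^{\beta/d},
\]
where $C_2$ does not depend on $L$. The \textbf{vote} of $W_i$ at $x$ is an independent draw from $\{-B,B\}$ with mean $W_i(x)$.

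Let $L$ be the largest integer with $C_2(4^L/n)^{\beta/d}\le2^{-L-3}$. Since $\omega_{\ell+1}/\omega_\ell\in[1/4,4]$, we have
\begin{equation}\label{eq:scales}
  a_L\asymp n^{-\beta/(2\beta+d)},\qquad b_\ell\le b_{\ell+1}\le16^{\beta/d}b_\ell,\qquad b_L\le a_L .
\end{equation}
As $4^\ell\omega_\ell\le4^L=o(n)$, all of this is well defined once $n$ exceeds a constant. For smaller $n$, including $n=0$, we take $\hth=0$.

Let $\tth(x)$ be the average of the pilot micro-models at $x$, or $0$ if the pilot cell of $x$ is not full. The \textbf{starting level} $\ell^*(x)$ is the smallest $\ell$ such that
\begin{itemize}
\item the cells of $x$ at levels $\ell,\dots,L$ are all full, and
\item either $\ell=L$ or $4a_\ell\le\tth(x)\le1-4a_\ell$.
\end{itemize}
If there is no such level, put $\ell^*(x)=\infty$. For $\ell<\ell^*(x)$, let $\hth_\ell(x)=0$. For $\ell\geq\ell^*(x)$, apply $T_{\ell-\ell^*(x)}$, with $a=a_{\ell^*(x)}$, to the $k_\ell$ votes of level $\ell$ at $x$, and let $\hth_\ell(x)$ be the expectation of the result over the votes. The committee is $\hth=\sum_{\ell\le L}\hth_\ell$, which takes values in $[0,1]$.

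\subsection{The Final Vote}

For cleaning, put $z=\kappa\,(1-y^*/(1-\rho(x)))$, so that $\theta=\kappa(1-\eta)$. Train committees $\hth^{(1)},\hth^{(2)},\dots$ on disjoint slices, the $k$th of size $\lfloor n/(2k^2)\rfloor$. Define
\begin{equation}\label{eq:vote}
  \hw=\tau\sum_{k\geq1}\lambda^{k-1}\,\hth^{(k)}\prod_{j<k}\big(1-\hth^{(j)}\big),
  \qquad \lambda=\frac{1-\rho}{1-\rho+\kappa\rho},\quad \tau=\frac{\kappa}{1-\rho+\kappa\rho}.
\end{equation}
In words, committee $j$ votes ``legitimate'' with probability $\hth^{(j)}(x)$, and we consult a geometric number of committees, at least $k$ of them with probability $\lambda^{k-1}$. If they all vote ``fraud'', the label is flipped. Otherwise it is kept with probability $\tau\le1$. In particular $\hw\in[0,1]$. For $\kappa=1$ this is consensus voting among a random number of committees, with mean $1/\rho$.

\section{Conclusion and Summary}

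We determined how accurately one cleaning can validate a model that it has never seen. Independence between the model and the cleaning method improves the error by a power of $n$, unless obvious fraud is too common. Micro-models attain the optimal rate once a fixed voting threshold is replaced by a randomized rule. At high accuracy, the method necessarily underestimates the FPR of its own score, so the separation between the two cannot be dropped.

The results concern rates. The constants in our construction are large, and we have not tested it on data. We leave open the exact logarithmic factor when $\alpha=2\beta/d\le1$, as well as adaptation to unknown $\beta$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:carry}]
In this proof write $k_j=4^jk$. Both the clipping map and the overflow map are nondecreasing and $1$-Lipschitz. By induction, $F_j,T_j,O_j$ are nondecreasing in each vote, and one vote changes them by at most $2B/k_j$. The Efron--Stein inequality gives the variance bound in \eqref{eq:crude}. The other bound there follows from $|\sum_{1\le j\le J}T_j|\le a$, $|T_0-\theta|\le|F_0-\theta|+a$ and $\E|F_0-\theta|\le a+B/\sqrt k\le2a$.

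For \eqref{eq:fine}, first let all votes have the same mean $s\in[2a,1-2a]$, and write $\nu_j(s)=\E_sF_j$. Then $\nu_0=s$ and $\nu_{j+1}=\E_sO_j=\nu_j-\E_sT_j$, so
\begin{equation}\label{eq:telescope}
  \sum_{j\le J}\E_sT_j=s-\nu_{J+1}(s).
\end{equation}
We show by induction that $[\nu_j-\epsilon_j/2,\nu_j+\epsilon_j/2]\subset I_j$. This is clear for $j=0$, so assume it for $j$. McDiarmid's inequality gives
\[
  P_s(|F_j-\nu_j|\geq r)\le2\exp\big(-k_jr^2/(2B^2)\big).
\]
Hence $\E_s|F_j-\nu_j|^4\le16B^4/k_j^2$, and taking $r=\epsilon_j/2$ gives $P_s(O_j\neq0)\le2\exp(-2^{j+1})$. Since $|O_j|\le|F_j-\nu_j|$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:overflow}
  \E_sO_j^2\le\frac{6B^2}{k_j}\exp(-2^j),\qquad |\nu_{j+1}|\le\frac{a2^{-j}}{9}\exp(-2^{j-1})\le\frac{\epsilon_{j+1}}2 .
\end{equation}
This completes the induction.

For $j\geq1$ we have $0\in I_j$, so $\E_sT_j^2\le\E_sF_j^2\le\E_sO_{j-1}^2$. Thus $k_j\Var_sT_j\le C\exp(-2^{j-1})$, which also holds for $j=0$ by \eqref{eq:crude}. The Fisher information about $s$ in $k_j$ votes is $k_j/(B^2-s^2)\le k_j$, so
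\begin{equation}\label{eq:derivative}
  \Big|\frac{d}{ds}\E_sT_j\Big|\le(k_j\Var_sT_j)^{1/2}\le C\exp(-2^{j-2}).
\end{equation}

Now let the means vary as in the statement, and put $s_\pm=\theta\pm\min(a,\Gamma^jb)\in[2a,1-2a]$. By monotonicity, $\E T_j$ lies between $\E_{s_-}T_j$ and $\E_{s_+}T_j$. By \eqref{eq:derivative},
\[
  \sum_{j\le J}|\E T_j-\E_\theta T_j|\le Cb\sum_{j\geq0}\Gamma^j\exp(-2^{j-2})\le Cb .
\]
Together with \eqref{eq:telescope} and \eqref{eq:overflow}, this proves the first bound in \eqref{eq:fine}. For $j\geq1$, monotonicity of the positive and negative parts of $T_j$ gives $\E T_j^2\le\E_{s_+}T_j^2+\E_{s_-}T_j^2$, which proves the second. For $j=0$ it follows from \eqref{eq:crude}.
\end{proof}

To handle all thresholds at once we use a standard symmetrization argument.

\begin{lemma}\label{lem:max}
Let $H$ be a bounded random function with $\E H(x)=0$, whose restrictions to the cells $Q$ of a finite partition are independent. For every model $f$,
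\[
  \E\sup_t\Big|\int_{f>t}H\,d\mu\Big|\le4\Big(\max_Q\mu(Q)\int\E H^2\,d\mu\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $2\E\sup_t|\sum_Q\xi_Q\int_{Q\cap\{f>t\}}H\,d\mu|$, where the $\xi_Q$ are independent random signs. Given $H$, put $M_Q=\int_Q|H|\,d\mu$. For cells with $M_Q>0$, draw $X_Q\in Q$ from the law $|H|\,d\mu/M_Q$. The integral over $Q\cap\{f>t\}$ is then the conditional mean of $M_Q\operatorname{sign}H(X_Q)\mathbf 1\{f(X_Q)>t\}$, and by Jensen's inequality we may replace it by this variable. Given $H$ and the $X_Q$, order the cells by decreasing $f(X_Q)$. Each $t$ now gives a partial sum of independent symmetric terms $\pm M_Q$, so Doob's inequality bounds the expected supremum by $2(\sum_QM_Q^2)^{1/2}$. Finally, $M_Q^2\le\mu(Q)\int_QH^2\,d\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:committee}]
We may assume that $n$ is large. Let $\cG$ be generated by all the features and by the pilot block, so that $\ell^*$ is $\cG$-measurable. Let $\Pr$ refer to the sample together with an independent $x\sim\mu$. Put $q_\ell=\exp(-4^{L-\ell})$, and note that $\sum_{\ell\le L}a_\ell^{\,s}q_\ell\le Ca_L^{\,s}$ for each fixed $s\geq0$.

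\emph{The starting level.} For every $x$ and $\ell\le L$,
\begin{equation}\label{eq:pilot}
  P\big(|\tth(x)-\theta(x)|>a_\ell\big)\le Cq_\ell .
\end{equation}
This is trivial for $\ell=L$. For $\ell<L$ we have $b_L\le a_\ell/2$, so Hoeffding's inequality gives the bound $Ne^{-k_L/4}+2\exp(-k_La_\ell^2/(8B^2))\le Cq_\ell$. We claim that
\begin{equation}\label{eq:start}
  \Pr(\ell^*=\ell,\ u<3a_\ell)\le Ca_\ell^\alpha q_\ell,\qquad \Pr(\ell^*=\ell)\le Ca_\ell^\alpha .
\end{equation}
For $\ell<L$, the first event forces a pilot error larger than $a_\ell$, so \eqref{eq:pilot} and the hypothesis on $u$ give the first bound. For $\ell=L$ that hypothesis suffices. The second bound is trivial for $\ell=0$. If $\ell^*=\ell\geq1$, then level $\ell-1$ was rejected. Either its cell is not full, which has probability at most $Ne^{-k_{\ell-1}/4}\le Ca_\ell^\alpha$, or $\tth\notin[8a_\ell,1-8a_\ell]$. In the latter case, either $u\le16a_\ell$, or $16a_i<u\le32a_i$ for some $0\le i\le\ell$ and the pilot error exceeds $a_i$. These events have total probability at most $Ca_\ell^\alpha+C\sum_ia_i^\alpha q_i\le Ca_\ell^\alpha$. This proves \eqref{eq:start}. Also $\Pr(\ell^*=\infty)\le Ne^{-k_L/4}\le Ca_L^{1+\alpha}$.

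\emph{Bias.} Condition on $\cG$ and suppose $\ell^*(x)=\ell$. By \eqref{eq:scales}, Lemma~\ref{lem:carry} applies to the votes at $x$ with $a=a_\ell$, $b=b_\ell$, $J=L-\ell$ and $\Gamma=16^{\beta/d}$. Averaging over the votes preserves means and does not increase variances. We use \eqref{eq:fine} when $u(x)\geq3a_\ell$ and \eqref{eq:crude} otherwise. By \eqref{eq:start},
\begin{align*}
  \E\int\big|\E[\hth\mid\cG]-\theta\big|\,d\mu
  &\le C\sum_\ell a_\ell^\alpha\Big(b_\ell+a_\ell\exp(-2^{L-\ell-1})+a_\ell q_\ell\Big)+Ca_L^{1+\alpha}\\
  &\le Cn^{-\beta/d}\sum_{\ell=0}^L2^{\ell(2\beta/d-\alpha)}\omega_\ell^{\beta/d}+Ca_L^{1+\alpha}.
\end{align*}
Consider the first term of the last line. If $\alpha>2\beta/d$, it is at most $Cn^{-\beta/d}$, since $\omega_\ell\le(1+\ell)^2$. If $\alpha<2\beta/d$, it is at most $Ca_L^\alpha b_L\le Ca_L^{1+\alpha}$, since $\omega_\ell\le(1+L-\ell)^2$. If $\alpha=2\beta/d$, it is at most $Cn^{-\beta/d}(\log n)^{1+\alpha}$, which is $O(n^{-1/2})$ when $\alpha>1$. In all cases the bias is at most $Cr_n$.

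\emph{Fluctuations.} The variance bounds of Lemma~\ref{lem:carry} give, in the same way,
\[
  k_\ell\,\E\int\Var(\hth_\ell\mid\cG)\,d\mu\le C\sum_{i\le\ell}a_i^\alpha\big(\exp(-2^{\ell-i-1})+q_i\big)\le Ca_\ell^\alpha .
\]
Given $\cG$, the restrictions of $\hth_\ell$ to the cells of level $\ell$ are independent, and each cell has mass at most $Ck_\ell\omega_\ell/n$. Apply Lemma~\ref{lem:max} conditionally to $\psi\,(\hth_\ell-\E[\hth_\ell\mid\cG])$, use Jensen's inequality, and sum over $\ell$. The total is at most $Cn^{-1/2}\sum_\ell(\omega_\ell a_\ell^\alpha)^{1/2}$. This is $O(n^{-1/2})$ if $\alpha>0$. If $\alpha=0$, it is $O(n^{-1/2}\log^2n)$, which is $O(r_n)$ because then $\gamma<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $\theta=\kappa(1-\eta)$ and $\kappa<1$, we have
\[
  \mu(u\le s)\le\mu(1-\eta\le2s)+\mathbf 1\{s\geq1-\kappa\}\le Cs^\alpha .
\]
For $\kappa=1$ the same bound follows from the additional assumption. So Proposition~\ref{prop:committee} applies, and since $\gamma\le1/2$, its bound for the $j$th committee is at most $Cjr_n$. This includes committees with empty slices, for which $1\le Cjr_n$.

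Replacing every $\hth^{(j)}$ by $\theta$ in \eqref{eq:vote} gives
\[
  w:=\frac{\tau\theta}{1-\lambda(1-\theta)}=\frac{\kappa(1-\eta)}{m}=\kappa\pi g .
\]
The supremum over $t$ in \eqref{eq:joint} is therefore $\cE(f):=\sup_t|\int_{f>t}m(\hw-w)\,d\mu|$. Make the replacement in the $k$th product of \eqref{eq:vote} one factor at a time. The difference is a sum over $j\le k$ of terms $\pm(\hth^{(j)}-\theta)\psi_{jk}$, where $\psi_{jk}\in[0,1]$ depends only on $\theta$ and the other committees. Condition on those committees and apply Proposition~\ref{prop:committee}. Since $\lambda\le1-\rho_0/2$,
\[
  \E\,\cE(f)\le\sum_{k\geq1}(1-\rho_0/2)^{k-1}\sum_{j\le k}Cjr_n\le Cr_n .
\]

To obtain a $\{0,1\}$-valued method, divide $[0,1]^d$ into $n^d$ equal cells. Draw one uniform variable $\xi_Q\in[0,1]$ for each cell, and use $\mathbf 1\{\xi_Q<\hw(x)\}$ for $x\in Q$. By Lemma~\ref{lem:max}, applied given $\hw$, this adds at most $Cn^{-1/2}$ to $\E\,\cE(f)$.

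It remains to bound $\Err(f)$. Taking $t<0$ shows that $|Z-\kappa\pi|\le\cE(f)$, and we have $\kappa\pi\geq1/4$. If $Z<1/8$, then $\cE(f)\geq1/8$. Otherwise, comparing numerators and denominators gives $|\Delta FPR(f;t)|\le2\cE(f)/(\kappa\pi)$. In both cases $\Err(f)\le8\cE(f)$.
\end{proof}

All the lower bounds use families of the following form. Let $\mu$ be uniform. Fix a smooth $\varphi:\mathbb R^d\to[-1,1]$ supported in the open unit cube, with $\int\varphi=0$ and with $\varphi=1$ on a cube of volume $v_\varphi>0$. Take non-overlapping cubes $Q_1,\dots,Q_J\subset[0,1]^d$ of side $h$, whose union $U$ has volume $v\le1/16$. Let $\varphi_j$ be the rescaled copy of $\varphi$ on $Q_j$, and let $Q_j'\subset Q_j$ be the copy of the cube on which $\varphi=1$. Given a base function $\eta^\circ$ and $0<\delta\le h^\beta$, put
\[
  \eta_\sigma=\eta^\circ+\delta\sum_j\sigma_j\varphi_j,\qquad \sigma\in\{-1,0,1\}^J .
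\]
The perturbation has H\"older constant bounded in terms of $\varphi$, $\beta$ and $d$. It has integral zero, so $\mu$ and $p(y=1)$ are the same for all $\sigma$. Both base functions used below give $1/8\le\eta_\sigma\le1$ for large $n$, so the additional assumption in Theorem~\ref{thm:main}(a) will hold. A subscript $\sigma$ refers to the distribution defined by $\eta_\sigma$. We include the random bits of the method in its sample, which changes no likelihood ratio.

The next lemma removes the dependence of $Z$ on $\sigma$. Let $Z^\circ$ be the value of $Z$ computed with $\eta^\circ$, and put $G=\hw/\max(Z^\circ,1/16)$. This is a statistic with values in $[0,16]$.

\begin{lemma}\label{lem:reduce}
If $Z_\sigma\geq1/8$, then $|\hw/Z_\sigma-G|\le128\delta v$. For every measurable $\psi$ with values in $[0,1]$ that vanishes off $U$, and every realization of $\hw$,
\begin{equation}\label{eq:reduce}
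  \rho_0\Big|\int\psi\,(G-g_\sigma)\Big|\le\Err_\sigma(\rho_0\psi/m_\sigma)+128\delta v^2 .
\end{equation}
Consequently, if the family lies in $\cP$,
\begin{equation}\label{eq:bias}
  \rho_0\int_U|\E_\sigma G-g_\sigma|\le2R(\hw)+256\delta v^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $|Z_\sigma-Z^\circ|\le\delta v\le1/16$. If $Z_\sigma\geq1/8$, then $Z^\circ\geq1/16$ and the first claim follows. In that case \eqref{eq:reduce} follows from \eqref{eq:layer} with $f=\rho_0\psi/m_\sigma$. If $Z_\sigma<1/8$, the left side of \eqref{eq:reduce} is at most $16v\le1$, while $\Err_\sigma=1$. For \eqref{eq:bias}, take expectations in \eqref{eq:reduce} with $\psi$ the indicator of $U\cap\{\E_\sigma G>g_\sigma\}$ and with $\psi$ the indicator of the rest of $U$, and add the results.
\end{proof}

The \textbf{flat family} has $\eta^\circ=1/4$, $\delta\le1/8$ and $\sigma\in\{-1,1\}^J$. It lies in $\cP$. Let $\sigma^j$ be $\sigma$ with the $j$th sign reversed, and let $P_\sigma$ be the law of the sample. The derivative of $(1-\eta)/m$ with respect to $\eta$ is $-\rho/m^2$, and both observed labels have conditional probability at least $\rho_0/8$. So, provided $n\delta^2h^d\le1$,
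\begin{equation}\label{eq:flat}
  |g_\sigma-g_{\sigma^j}|\geq2\rho_0\delta\ \text{ on }Q_j',\qquad
  \chi^2(P_{\sigma^j},P_\sigma)\le(1+C\delta^2h^d)^n-1\le Cn\delta^2h^d .
\end{equation}
Below, $v_0$ denotes a sufficiently small constant. For small $h$ we can arrange $v\in[v_0/2,v_0]$.

\begin{lemma}\label{lem:variance}
Suppose $r>0$ and $R(\hw)\le r\le n^{-\beta/(2\beta+d)}/C$. There is a flat family with $\delta\le Cr$ for which the average $V$ of $\int_U\Var_\sigma G$ over $\sigma$ satisfies $V\geq1/(Cnr^{d/\beta})$.
\end{lemma}

\begin{proof}
Take $v\in[v_0/2,v_0]$ and $\delta=h^\beta=C_3r$, with $C_3$ chosen below. The upper bound on $r$ ensures that $h$ is small and $n\delta^2h^d\le1$. By Cauchy--Schwarz, $|\E_{\sigma^j}G-\E_\sigma G|^2\le\chi^2(P_{\sigma^j},P_\sigma)\Var_\sigma G$. So on $Q_j'$, \eqref{eq:flat} gives
\[
  2\rho_0\delta\le|\E_\sigma G-g_\sigma|+|\E_{\sigma^j}G-g_{\sigma^j}|+C\delta\,(nh^d\Var_\sigma G)^{1/2}.
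\]
Integrate over $Q_j'$, sum over $j$, average over $\sigma$, and use \eqref{eq:bias}. This gives
\[
  2\rho_0v_\varphi\delta v\le\frac{4r+512\delta v^2}{\rho_0}+C\delta\,(nh^dV)^{1/2}.
\]
Choose $v_0$ small and then $C_3$ large, so that the fraction is at most half the left side. Then $nh^dV\geq1/C$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
\emph{The exponent $\beta/d$.} Since $V\le256$, any $r$ allowed in Lemma~\ref{lem:variance} satisfies $r\geq n^{-\beta/d}/C$. If no $r$ is allowed, then $R(\hw)>n^{-\beta/(2\beta+d)}/C$. Either way, $R(\hw)\geq n^{-\beta/d}/C$.

\emph{The exponent $1/2$, and part (c).} Use a flat family in which $n\delta^2h^d$ is a small constant. By \eqref{eq:flat}, the total variation distance between $P_\sigma$ and $P_{\sigma^j}$ is at most $1/2$. So for any statistic $T$ and numbers $s,s'$,
\begin{equation}\label{eq:lecam}
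  \E_\sigma|T-s|+\E_{\sigma^j}|T-s'|\geq|s-s'|/2 .
\end{equation}
First take $J=1$ and $h^d=v_0$, so that $\delta\asymp n^{-1/2}$. Apply \eqref{eq:lecam} to $T=\int_{Q_1'}G$, with $s,s'$ the integrals of $g_\sigma,g_{\sigma^1}$ over $Q_1'$. These differ by at least $2\rho_0v_\varphi\delta v$. Then \eqref{eq:reduce} gives $2R(\hw)\geq\rho_0^2v_\varphi\delta v-256\delta v^2\geq\delta/C$.

Next take $\delta=h^\beta\asymp n^{-\beta/(2\beta+d)}$ and $v\in[v_0/2,v_0]$. Apply \eqref{eq:lecam} to $T=G(x)$ for each $x\in Q_j'$. Integrating and averaging over $\sigma$ shows that $\E_\sigma\int_U|G-g_\sigma|\geq\rho_0v_\varphi\delta v/2$ for some $\sigma$. Since \eqref{eq:reduce} holds for every realization, we also have $\rho_0\int_U|G-g_\sigma|\le2\sup_f\Err_\sigma(f)+256\delta v^2$. This proves (c).

\emph{The exponent $(1+\alpha)\beta/(2\beta+d)$.} We may assume $\alpha\beta\le d/2$, since otherwise this exponent exceeds $1/2$. If $\alpha>0$, put
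\[
  \zeta(x)=\tfrac34\big(1-\exp(-A'|x|^{d/\alpha})\big),
\]
with $A'$ so large that $\int\zeta\geq1/2$. This function is $\beta$-H\"older because $d/\alpha>\beta$, and $\zeta(x)\asymp|x|^{d/\alpha}$ on the unit cube. If $\alpha=0$, let $\zeta$ be smooth, with values in $[0,3/4]$, zero near the origin, and with $\int\zeta\geq1/2$. In both cases $\mu(\zeta\le s)\le Cs^\alpha$.

Take $h=n^{-1/(2\beta+d)}$, $\delta=h^\beta$ and $\eta^\circ=1-\zeta-\delta$, and allow all $\sigma\in\{-1,0,1\}^J$. Then $\zeta\le1-\eta_\sigma\le\zeta+2\delta$, so the family lies in $\cP$. Let $\epsilon\in(0,1/2)$ be a constant chosen below. The set $\{\zeta\le\epsilon\delta\}$ contains a cube with side of order $\delta^{\alpha/d}$, which is much larger than $h$. So for any constant $v_0$ we can place the $Q_j$ in this set with $v\le v_0$ and $v\asymp\delta^\alpha$.

Fix $j$ and all coordinates of $\sigma$ except $\sigma_j$, and use subscripts $+,0,-$ for the three values of $\sigma_j$. An observed label in $Q_j$ has conditional probabilities of the form $p_0$ and $p_\pm=p_0\pm e$, with $p_0\geq\rho_0/8$ and $|e|\le\delta$. Therefore $p_0\le e^{C\delta^2}\sqrt{p_+p_-}$. Outside $Q_j$ the three probabilities agree. The number of training examples in $Q_j$ has mean $nh^d=\delta^{-2}$, and it exceeds $2\delta^{-2}$ with probability at most $\exp(-\delta^{-2}/3)$. Off this event, the likelihood for $0$ is at most $C_4$ times the geometric mean of the likelihoods for $+$ and $-$, where $C_4$ depends only on $\rho_0$. Since $0\le G\le16$, Cauchy--Schwarz gives
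\begin{equation}\label{eq:logconvex}
  \E_0G(x)\le C_4\big(\E_+G(x)\,\E_-G(x)\big)^{1/2}+16\exp(-\delta^{-2}/3).
\end{equation}

For $x\in Q_j'$, the three values of $1-\eta$ are $\zeta$, $\zeta+\delta$ and $\zeta+2\delta$. Since $1-\eta\le g\le2(1-\eta)/\rho_0$, we have
\[
  g_+\le2\epsilon\delta/\rho_0,\qquad g_0\geq\delta,\qquad g_-\le6\delta/\rho_0 .
\]
If all three biases $|\E G(x)-g(x)|$ were less than $\epsilon\delta$, then \eqref{eq:logconvex} would give $\delta/2\le C_4\sqrt{21\epsilon}\,\delta/\rho_0+o(\delta)$. We choose $\epsilon$ so that this is false for large $n$. Thus the three biases sum to at least $\epsilon\delta$ everywhere on $Q_j'$. Integrate, sum over $j$, average over $\sigma$, and apply \eqref{eq:bias} to obtain
\[
  2R(\hw)\geq\rho_0v_\varphi\epsilon\delta v/3-256\delta v^2 .
\]
For $v_0$ small in terms of $\epsilon$, the right side is at least $\delta^{1+\alpha}/C$.
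\end{proof}

We finish with the trade-off.

\begin{proof}[Proof of Theorem~\ref{thm:self}]
Write $D=\int_0^1\Delta FPR(1-\hw;t)\,dt$. Both $mg$ and $m\hw/Z$ have $\mu$-integral $1$. So when $Z\geq1/8$, \eqref{eq:layer} gives
\[
  D=Z\int m\Big(\frac{\hw}{Z}-g\Big)^2d\mu+Z\int mg\Big(\frac{\hw}{Z}-g\Big)\,d\mu .
\]
Applying \eqref{eq:layer} to the fixed model $g/2$ bounds the last term, and we get
\begin{equation}\label{eq:self}
  \Big|D-Z\int m\Big(\frac{\hw}{Z}-g\Big)^2d\mu\Big|\le2\Err(g/2).
\end{equation}
When $Z<1/8$, we have $|D|\le1=\Err(g/2)$.

(a) Take the family of Lemma~\ref{lem:variance}. For every $\sigma$ and every realization,
\[
  D\geq\frac{\rho_0}{16}\int_U(G-g_\sigma)^2-C\delta^2-2\Err_\sigma(g_\sigma/2).
\]
When $Z_\sigma\geq1/8$, this follows from \eqref{eq:self} and the first claim of Lemma~\ref{lem:reduce}. When $Z_\sigma<1/8$, it holds because the first term on the right is at most $16v\le1$. Taking expectations and averaging over $\sigma$ gives
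\[
  S(\hw)\geq\frac{\rho_0V}{16}-Cr\geq\frac1{Cnr^{d/\beta}}-Cr .
\]
The assumed upper bound on $r$ makes the last term at most half of the one before it.

(b) Split the data into $M=\lfloor nr^{d/\beta}\rfloor$ slices of size $\lfloor n/M\rfloor$. Run the method \eqref{eq:vote} on each slice with $\kappa=1/2$, and let $\hw$ be the average of the results. Here $\gamma=\beta/d$, and $\cE(f)$ is convex in $\hw$. So $\E\,\cE(f)\le C(M/n)^{\beta/d}\le Cr$ for every $f$, and hence $R(\hw)\le Cr$.

Taking $f$ to be the indicator of $\{\E\hw>w\}$ and of its complement gives $\int|\E\hw-w|\,d\mu\le Cr$. Since the slices are independent and all values lie in $[0,1]$, it follows that $\E\int(\hw-w)^2\,d\mu\le1/M+Cr$. Also $\E|Z-\kappa\pi|\le Cr$. When $Z\geq1/8$, the identity $g=w/(\kappa\pi)$ gives
\[
  |\hw/Z-g|\le8|\hw-w|+32|Z-\kappa\pi| .
\]
By \eqref{eq:self}, $S(\hw)\le C(1/M+r)$. This is at most $C/(nr^{d/\beta})$, because $r\le n^{-\beta/(\beta+d)}$.
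\end{proof}

\end{document}
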